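# An Exact Law for the Online Loss of Neural Networks based on the Smoothness of the Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network is learned from a stream of data, it matters whether the total prediction error stays bounded as the input dimension $d$ grows. For bounded-norm ReLU networks with one hidden layer, the optimal total squared error is known to lie between $\log d$ and $\log^4 d$. However, it is not known which property of the activation causes this growth. This paper determines the optimal error, up to constant factors, at every fixed depth and for every Lipschitz activation whose derivative has bounded variation. It has order $1+\int_{1/\sqrt d}^1\omega_2(r)^2r^{-3}dr$, where $\omega_2$ is the second modulus of smoothness of the activation. The same quantity gives the minimax regret. For one hidden layer, the constants do not depend on the width. For arbitrary Lipschitz activations, the error is determined up to a factor $(\log\log d)^3$ by the quadratic variation of the slope across scales. The lower bounds assume that the weights are large enough to reach the non-smooth part of the activation.

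**Keywords:** Online learning, Activation functions, Realizable regression, Sequential Rademacher complexity

## I. INTRODUCTION

Neural networks are often trained while they are in use, on inputs that depend on their earlier predictions. With independent data, the contraction inequality [1] bounds the effect of an activation by its Lipschitz constant, so ReLU and the sigmoid are treated alike. That argument is not available for adaptively chosen inputs. It is therefore natural to ask what an activation costs in online learning.

The answer is known for a single monotone neuron with noiseless labels. In [2], gradient descent was shown to learn a bounded linear function with a total squared error independent of the horizon and the dimension. In [3], the same was shown for a neuron with a known monotone Lipschitz activation. These proofs read the sign of the hidden error from the output error, which is impossible once there are several neurons.

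General classes were treated in [4] through sequential Rademacher complexity. Its contraction inequality loses a factor $\log^{3/2}T$ over $T$ rounds, and the authors asked whether this factor can be removed. In [5], it was removed for classes whose fat-shattering dimension grows as $\delta^{-p}$ with $p<2$. However, Euclidean balls of unbounded dimension have $p=2$.

In [6], the optimal noiseless loss was characterized by a combinatorial dimension. In [7], this loss was shown to be $O(k^2\log^4d)$ and $\Omega(k^2\log(d/k^2))$ for $k$ ReLU neurons, with polylogarithmic upper bounds for deeper networks. That paper also asked for guarantees on nearly realizable sequences. These results do not say which activations admit a dimension-free bound, or which rates can occur.

This paper settles both questions for activations whose derivative has bounded variation, that is, for differences of Lipschitz convex functions. Each dyadic scale between $d^{-1/2}$ and $1$ contributes the square of the amount by which the activation bends at that scale. The bounds extend to noisy labels. For arbitrary Lipschitz activations, a larger quantity is needed, and we show that it is correct up to a factor $(\log\log d)^3$.

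The main difficulty is that chaining adds the contributions of the scales, whereas the correct answer adds their squares. We pass the inputs through a bank of ridge filters that run concurrently, one for each scale, and show that their costs are square summable. The scales are then combined by Young's point-removal argument [8]. We also use Gaussian perturbation from PAC-Bayes analysis [9], chaining with relative entropy [10], [11], the log-determinant analysis of least squares [12], and Burkholder-type potentials [13], [14].

## II. ONLINE LEARNING WITH A BANK OF RIDGE FILTERS

**Networks.** Inputs lie in the unit ball of $\mathbb R^d$. The class $\mathcal N_d$ consists of fully connected networks with activation $\phi$, fixed depth and fixed widths. The first hidden layer has at least four units. Each hidden unit has a weight vector of Euclidean norm at most $\rho$ and a bias in $[-\rho,\rho]$. The output is a linear combination of the last hidden layer, with coefficients of $\ell_1$ norm at most one.

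The activation is nonconstant and Lipschitz. For the lower bounds only, we assume that $\phi'$ is Lipschitz on the two half-lines $|u|\ge R$ for some $R$, and that $\rho\ge\rho_0(\phi)$. This places the non-smooth part of $\phi$ within reach of the network.

In round $t$, the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. We study two quantities:

- $\mathcal L_d$ is the minimax value of $\sum_t(\hat y_t-y_t)^2$ over sequences of any length with $y_t=f(x_t)$ for some $f\in\mathcal N_d$.
- $\mathcal R_{d,T}$ is the minimax regret to $\mathcal N_d$ over $T$ rounds under absolute loss, with arbitrary labels in a symmetric interval containing all network outputs.

Let $\epsilon_t$ be independent uniform signs. A sequence is *predictable* if its $t$th term depends only on $\epsilon_{<t}$. Define

$$\Lambda_{d,T}=\sup\ \mathbb E\sup_{f\in\mathcal N_d}\sum_{t=1}^T\epsilon_t\gamma_tf(x_t),\qquad \Lambda_d=\sup_T\Lambda_{d,T}.$$

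The outer supremum is over predictable inputs $x_t$ and predictable real weights $\gamma_t$ with $\sum_t\gamma_t^2\le1$ on every path. Let $\mathfrak R_T$ be the same supremum with all $\gamma_t=1$. It was proved in [4] that $\mathfrak R_T\le\mathcal R_{d,T}\le2\mathfrak R_T$. Hence

$$\mathfrak R_T\le \mathcal R_{d,T}\le2\sqrt T\,\Lambda_{d,T}.\tag{1}$$

The next lemma is proved in the Appendix.

**Lemma 1.** For each $\theta\in(0,1]$, there is a learner that satisfies, on every sequence and for every $f\in\mathcal N_d$,

$$\sum_t(\hat y_t-y_t)^2\le(1+\theta)\sum_t(f(x_t)-y_t)^2+128\Lambda_d^2/\theta .$$

**Bending across scales.** For $g:\mathbb R^k\to\mathbb R$ and integers $0\le a\le b$, let

$$\Omega_g(r,s)=\sup_{u,\ |A|\le r,\ |B|\le s}|g(u+A+B)-g(u+A)-g(u+B)+g(u)|,$$

$$\kappa_g(a,b)=2^b\,\Omega_g(2^{-a},2^{-b}).$$

Thus $\kappa_g(a,b)$ is the largest change, over a distance $2^{-a}$, of a slope measured with step $2^{-b}$. The function $\Omega_g$ is nondecreasing and subadditive in each argument. Therefore $\kappa_g(a,b)$ does not decrease when $[a,b]$ is enlarged. Also $\kappa_g\le2\operatorname{Lip}(g)$.

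All partitions below have integer endpoints. For the activation, put

$$\beta_j=\kappa_\phi(j,j),\qquad Q_J=1+\sum_{j=0}^J\beta_j^2,\qquad V_J^{(p)}=1+\max_{\mathcal P}\sum_{[a,b]\in\mathcal P}\kappa_\phi(a,b)^p,$$

where $\mathcal P$ ranges over partitions of $[0,J]$.

Let $\omega_2(r)=\sup_{u,\,|h|\le r}|\phi(u+h)-2\phi(u)+\phi(u-h)|$. A mixed difference is the difference of two centered second differences, so $\omega_2(r)\le\Omega_\phi(r,r)\le2\omega_2(r)$. It follows that

$$Q_J\asymp1+\int_{2^{-J}}^1\frac{\omega_2(r)^2}{r^3}\,dr .$$

**Describing the weights.** In Lemmas 2–7, implied constants depend only on an integer $k$. Fix predictable $x_t,\gamma_t$, $t\le T$, with $|x_t|\le1$ and $\sum_t\gamma_t^2\le1$. Let $W$ be a $k\times d$ matrix with $\|W\|_F\le1$, which may depend on all of $\epsilon$. Put $D=\min(d,T)$ and $J=\lfloor\log_4D\rfloor$.

A *description of cost $K$* is a random variable $Z$ whose conditional law given $\epsilon$ has expected relative entropy at most $K$ with respect to a fixed law $\pi$. Different descriptions will be drawn independently given $\epsilon$, so their costs add.

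**Lemma 2.** If $Z$ has cost $K$ and $h_t$ is a function of $(Z,\epsilon_{<t})$, then

$$\Big|\mathbb E\sum_t\epsilon_th_t\Big|\le\Big(2K\,\mathbb E\sum_th_t^2\Big)^{1/2}.$$

*Proof.* If $Z\sim\pi$ were independent of $\epsilon$, then $\exp(\eta\sum\epsilon_th_t-\eta^2\sum h_t^2/2)$ would have mean at most one. The Donsker–Varadhan inequality gives $\eta\,\mathbb E\sum\epsilon_th_t\le K+\eta^2\,\mathbb E\sum h_t^2/2$. Optimize over real $\eta$. ∎

**Lemma 3.** Let $v_t\in\mathbb R^d$ be predictable, let $\mu>0$, and put $K=1+\mathbb E\log\det(I+\mu^{-1}\sum_tv_tv_t^\top)$. There are a description $Z$ of cost $(k+1)K$ and functions $P_t$ of $(Z,\epsilon_{<t})$ such that

$$\mathbb E\sum_t|Wv_t-P_t|^2\le(2k+1)\mu.$$

*Proof.* Put $A_t=\mu I+\sum_{s\le t}v_sv_s^\top$, $r_t=v_t^\top A_{t-1}^{-1}v_t$ and $\tau^2=\mu/K$. Let $N_t$ be independent standard Gaussian vectors in $\mathbb R^k$. Starting from $\hat W_0=0$, use the update law

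$$\xi_t=(W-\hat W_{t-1})v_t,\qquad \hat W_t=\hat W_{t-1}+(\xi_t+\tau N_t)v_t^\top A_t^{-1}.$$

Take $Z_t=(\xi_t+\tau N_t)/(\tau\sqrt{1+r_t})$ and $P_t=\hat W_tv_t$. Then $P_t$ is determined by $Z_{\le t}$ and $\epsilon_{<t}$.

Consider $\operatorname{tr}[(W-\hat W_t)A_t(W-\hat W_t)^\top]$, which is nonnegative and is at most $\mu$ at $t=0$. Averaged over $N_t$, its increment is

$$\frac{k\tau^2r_t-|\xi_t|^2}{1+r_t}.$$

We have $r_t/(1+r_t)\le\log(1+r_t)$ and $\mathbb E\sum\log(1+r_t)=K-1$. Therefore

$$\mathbb E\sum_t\frac{|\xi_t|^2}{1+r_t}\le(k+1)\mu.$$

The error bound follows from $Wv_t-P_t=(\xi_t-\tau r_tN_t)/(1+r_t)$.

Let $\pi$ be the standard Gaussian law. Given $\epsilon$ and $Z_{<t}$, the relative entropy of $Z_t$ is at most

$$\frac{|\xi_t|^2}{2\tau^2(1+r_t)}+\frac k2\log(1+r_t).$$

The chain rule gives the stated cost. ∎

**The filter bank.** Put $z_t=\gamma_tx_t$ and $\Sigma_t=\sum_{s\le t}z_sz_s^\top$. For $l\ge0$, the $l$th filter is

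$$F_t^l=\Sigma_t(\Sigma_t+4^{-l}I)^{-1}.$$

It is predictable, and $0\preceq F_t^l\preceq F_t^{l+1}\preceq I$.

Let $X$ have rows $z_t^\top$. Let $H_l$ be the lower triangular $T\times T$ matrix with entries $z_t^\top(\Sigma_t+4^{-l}I)^{-1}z_s$ for $s\le t$. Then $H_lX$ has rows $(F_t^lz_t)^\top$.

For $y\in\mathbb R^T$, we have $(H_ly)_t=\langle w_t,z_t\rangle$, where $w_t$ minimizes $4^{-l}|w|^2+\sum_{s\le t}(y_s-\langle w,z_s\rangle)^2$. At step $t$, this minimum increases by at least $(y_t-\langle w_t,z_t\rangle)^2$. Hence

$$|y-H_ly|^2\le\min_w\big(4^{-l}|w|^2+|y-Xw|^2\big).$$

Taking first $w=0$, and then $y=Xw$ for each row $w$ of $W$, gives

$$\|H_l\|_{op}\le2,\qquad\sum_t|Wz_t-WF_t^lz_t|^2\le4^{-l}.\tag{2}$$

For $h:\mathbb R^k\to\mathbb R$, define

$$S(h,l)=\mathbb E\sum_t\epsilon_t\gamma_t\,h(WF_t^lx_t).$$

**Lemma 4.** There are $e_l\ge0$ with $\sum_le_l^2\lesssim1$ and $\sum_{l\ge J}e_l\lesssim1$ such that every Lipschitz $h$ satisfies

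$$|S(h,l)-S(h,l-1)|\le e_l\operatorname{Lip}(h)\quad(l\ge1),$$

$$|S(h,l)|\le e_l\big(\operatorname{Lip}(h)+2^l\|h\|_\infty\big)\quad(l\ge0).$$

*Proof.* For $n\ge0$, apply Lemma 3 with $v_t=F_t^lz_t$ and $\mu=4^{-l-2n}$. Denote the results by $K_{l,n}$ and $P^{l,n}$, and put $c_{l,n}=\mu K_{l,n}$.

Let $s_i$ be the eigenvalues of $XX^\top$, so that $\sum s_i\le1$. Split $XX^\top$ at the eigenvalue $4^{-l-n}$. For positive semidefinite $A,B$, we have $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$. Together with (2), this gives

$$\log\det\big(I+\mu^{-1}H_lXX^\top H_l^\top\big)\le\sum_{s_i>4^{-l-n}}\log(1+4s_i/\mu)+\mu^{-1}4^{-l-n}\|H_l\|_F^2 .$$

Since $\log(1+y)\le\sqrt y$, we obtain

$$c_{l,n}\le4^{-l-2n}+2^{1-n}b_{l+n}+4^{-n}a_l,$$

where

$$b_m=2^{-m}\,\mathbb E\sum_{s_i>4^{-m}}\sqrt{s_i},\qquad a_l=4^{-l}\,\mathbb E\|H_l\|_F^2=\mathbb E\sum_tz_t^\top4^{-l}\Sigma_t(\Sigma_t+4^{-l}I)^{-2}z_t .$$

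A geometric sum gives $\sum_mb_m\le2$. Also $\sum_la_l\lesssim1$, because $\sum_l4^{-l}s/(s+4^{-l})^2$ is bounded uniformly in $s\ge0$. Thus $\sum_lc_{l,n}\lesssim2^{-n}$. By Minkowski's inequality, the numbers $\bar e_l=\sum_n\sqrt{c_{l,n}}$ satisfy $\sum_l\bar e_l^2\lesssim1$.

The matrix $\sum v_tv_t^\top$ has rank at most $D$ and trace at most one. So $K_{l,n}\le1+\sqrt{D/\mu}$, and hence $\bar e_l\lesssim(D4^{-l})^{1/4}$.

Now let $h_t(y)=\gamma_th(y/\gamma_t)$, with $h_t=0$ when $\gamma_t=0$. Its Lipschitz constant is at most that of $h$. Put $S_{l,n}=\mathbb E\sum_t\epsilon_th_t(P_t^{l,n})$, which tends to $S(h,l)$ as $n\to\infty$. Lemmas 2 and 3, with (2) for the second line, give

$$|S_{l,n+1}-S_{l,n}|\lesssim\operatorname{Lip}(h)\big(\sqrt{c_{l,n}}+\sqrt{c_{l,n+1}}\big),$$

$$|S_{l,0}-S_{l-1,0}|\lesssim\operatorname{Lip}(h)\big(\sqrt{c_{l,0}}+\sqrt{c_{l-1,0}}\big),$$

$$|S_{l,0}|\lesssim2^l\|h\|_\infty\sqrt{c_{l,0}}.$$

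Sum the first line over $n$ and take $e_l=C(\bar e_l+\bar e_{l-1})$, with $\bar e_{-1}=0$. ∎

A smooth function can cross many scales in one step. To measure the cost, define

$$E(b,c)=\sum_{b<l\le c}\Big(e_l^2+\mathbb E\sum_tz_t^\top(F_t^l-F_t^{l-1})z_t\Big).$$

This is additive over adjacent intervals, and $E(0,\infty)\lesssim1$.

**Lemma 5.** For smooth $h$, $b\le c$ and $\sigma>0$,

$$|S(h,c)-S(h,b)|\lesssim\operatorname{Lip}(h)\big(\sqrt{E(b,c)}+2^{-b}/\sigma\big)+\sigma\|\nabla^2h\|_\infty .$$

*Proof.* Let $G$ be a standard Gaussian $k\times d$ matrix. Then $W+\sqrt sG$ is a description of cost $1/(2s)$. The heat equation gives

$$\mathbb E_Gh((W+\sigma G)x)-h(Wx)=\frac{|x|^2}2\int_0^{\sigma^2}\mathbb E_G\,\Delta h((W+\sqrt sG)x)\,ds .$$

Apply Lemma 2 under the integral. Replacing $W$ by $W+\sigma G$ then changes each of $S(h,b)$ and $S(h,c)$ by at most $k\sigma\|\nabla^2h\|_\infty$.

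By (2) and $0\preceq F_t^c-F_t^b\preceq I$,

$$\mathbb E\sum_t|(W+\sigma G)(F_t^c-F_t^b)z_t|^2\le4^{1-b}+k\sigma^2E(b,c).$$

Lemma 2, with cost $1/(2\sigma^2)$, bounds the difference of the two perturbed sums. ∎

**Combining the scales.** Let $\chi$ be a smooth even probability density supported in the unit ball of $\mathbb R^k$. Write $g_j(u)=\int g(u+2^{-j}y)\chi(y)\,dy$.

**Lemma 6.** For $a<b$, the function $h=g_b-g_a$ satisfies

$$\operatorname{Lip}(h)+2^a\|h\|_\infty+2^{-b}\|\nabla^2h\|_\infty\lesssim\kappa_g(a,b).$$

*Proof.* We have

$$\nabla g_j(u)=-2^j\int[g(u+2^{-j}y)-g(u)]\nabla\chi(y)\,dy.$$

So for $j\in\{a,b\}$, the gradient $\nabla g_j$ changes by $O(\kappa_g(a,b))$ over a distance $2^{-a}$. Smoothings commute, so

$$h=[g_b-(g_b)_a]+[(g_a)_b-g_a].$$

Each bracket compares $g_a$ or $g_b$ with its average against an even density of radius at most $2^{-a}$. Such an average preserves affine functions, which proves the first two bounds.

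Finally, $\nabla^2\chi$ is even and has integral zero. Hence $\nabla^2g_j$ is $4^j$ times an integral of centered second differences, and $\|\nabla^2g_j\|_\infty\lesssim2^j\kappa_g(j,j)$. ∎

**Lemma 7.** Let $\|g\|_\infty+\operatorname{Lip}(g)\le L$, and let $\mathcal P$ be a partition of $[0,J]$. Suppose that, among any $n$ intervals with disjoint nonempty interiors and endpoints in $\mathcal P$, at least one has $\kappa_g\le\nu_n$. Then

$$\mathbb E\sup_{\|W\|_F\le1}\sum_t\epsilon_t\gamma_tg(Wx_t)\lesssim L+\Big(\sum_{[a,b]\in\mathcal P}(b-a)\kappa_g(a,b)^2\Big)^{1/2}+\sum_{n=1}^J\nu_n\sqrt{\frac{\log2n}n}.\tag{3}$$

*Proof.* Let $W$ attain the supremum. By (2), the left side is $\lim_lS(g,l)$. Since $\|g-g_J\|_\infty\le L2^{-J}$, Lemma 4 shows that it differs from $S(g_J,J)$ by $O(L)$.

For a partition $\mathcal Q$, put

$$I(\mathcal Q)=\sum_{[a,b]\in\mathcal Q}[S(g_a,b)-S(g_a,a)].$$

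Telescoping gives

$$S(g_J,J)=S(g_0,0)+I(\mathcal P)+\sum_{[a,b]\in\mathcal P}S(g_b-g_a,b).$$

By Lemmas 4 and 6, $|S(g_b-g_a,b)|\lesssim\kappa_g(a,b)\sum_{l=a}^be_l$. By Cauchy–Schwarz, the last sum is bounded by the second term of (3).

We now remove the interior points of $\mathcal P$ one at a time. Suppose that $n$ remain, and let $q=\lceil\log_22n\rceil$. Removing a point $b$ with neighbours $a<b<c$ changes $I$ by

$$|S(h,c)-S(h,b)|,\qquad h=g_b-g_a.$$

Use Lemma 4 from $b$ to $\min(c,b+q)$. If $c>b+q$, use Lemma 5 from $b+q$ to $c$, with $\sigma=2^{-b-q/2}$. By Lemma 6, the change is at most

$$C\kappa_g(a,b)\big(\sqrt{qE(b,c)}+2^{-q/2}\big).$$

At least $\lceil n/2\rceil$ interior points have $E(b,c)\lesssim1/n$. One of them has $\kappa_g(a,b)\le\nu_{\lceil n/2\rceil}$, and we remove it. The sum of these changes is bounded by the third term of (3).

When no interior points remain, $S(g_0,0)+I=S(g_0,J)$. This is $O(L)$ by Lemma 4 at $l=0$ and Lemma 5 with $\sigma=1$. ∎

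From here on, implied constants may depend on $\phi$, $\rho$ and the architecture, but not on $d$ or $T$. For one hidden layer, they do not depend on the width.

**Theorem.** Let $J=\lfloor\log_4d\rfloor$ and $J'=\lfloor\log_4\min(d,T)\rfloor$.

(i) If $\phi'$ has bounded variation, then

$$\mathcal L_d\asymp\Lambda_d^2\asymp Q_J,\qquad\mathcal R_{d,T}\asymp\sqrt{T\,Q_{J'}}.$$

In particular, the loss is bounded independently of the dimension if and only if $\int_0^1\omega_2(r)^2r^{-3}dr<\infty$. The same condition is necessary and sufficient for dimension-free regret $O(\sqrt T)$.

(ii) Without the bounded variation assumption,

$$V_J^{(2)}\lesssim\mathcal L_d\lesssim\Lambda_d^2\lesssim V_J^{(2)}\log^3(J+2).$$

The same outer bounds hold for $\mathcal R_{d,T}^2/T$, with $J'$ in place of $J$. If $\sup_JV_J^{(p)}<\infty$ for some $p\in[1,2)$, then $\sup_d\Lambda_d<\infty$.

*Proof.*

*Upper bounds.* With one hidden layer, a linear functional of the network is maximized at a single neuron with output weight $\pm1$. It therefore suffices to treat a fixed architecture.

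Put $\tilde x=(x,1)/\sqrt2$. Each first-layer preactivation is linear in $\tilde x$. So is each remaining parameter, viewed as a constant function of $x$. After rescaling, every network has the form $g(W\tilde x)$ with $\|W\|_F\le1$. The map $g:\mathbb R^k\to\mathbb R$ does not depend on $d$, and it is built from $\phi$ and smooth maps by composition and concatenation. Multiply it by a smooth compactly supported function equal to one on the unit ball.

For Lipschitz maps $F$ and $G$,

$$\Omega_{F\circ G}(r,s)\le\Omega_F\big(r\operatorname{Lip}G,\ s\operatorname{Lip}G\big)+\operatorname{Lip}(F)\,\Omega_G(r,s).$$

Indeed, moving one of the four values of $G$ by at most $\Omega_G(r,s)$ turns them into a parallelogram. Smooth maps have $\Omega(r,s)\lesssim rs$ on bounded sets. Induction and subadditivity give

$$\kappa_g(a,b)\lesssim\bar\kappa(a,b):=\kappa_\phi(a,b)+2^{-a}.$$

The extra input coordinate raises $J$ by at most one, which changes $Q_J$ and $V_J^{(p)}$ by $O(1)$.

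For (ii), apply Lemma 7 to the partition into unit intervals. For $1\le p\le2$, we may take $\nu_n=C(V_J^{(p)}/n)^{1/p}$, and the second term of (3) is $O((V_J^{(p)})^{1/p})$. The series in (3) is bounded when $p<2$ and $\sup_JV_J^{(p)}<\infty$. For $p=2$, it is $O\big((V_J^{(2)})^{1/2}\log^{3/2}(J+2)\big)$.

For (i), Lemma 8 in the Appendix provides a partition with

$$\sum_{[a,b]\in\mathcal P}(b-a)\bar\kappa(a,b)^2\lesssim Q_J,\qquad\nu_n\lesssim\frac{\log2n}n .\tag{4}$$

Then (3) gives $\Lambda_d^2\lesssim Q_J$.

In both cases, the same argument bounds $\Lambda_{d,T}$ with $J'$ in place of $J$. Lemma 1 and (1) complete the upper bounds.

*Lower bounds.* We construct rounds in which the label can be either of two values $c_t\pm\delta_t$. Every sequence of choices will be realizable, and the half-gaps $\delta_t$ will not depend on the choices. One round with $\delta_1\gtrsim1$ is always available, so we may assume $J\ge3$.

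Fix a partition of $[0,J-2]$ and put $n=4^{J-2}$. Arrange $n$ coordinates as the leaves of a 4-ary tree, so that level $j$ has $4^j$ blocks. We process the intervals $[a,b]$ of the partition from fine to coarse, and assign a sign vector $\alpha_P$ to each block $P$ that is reached. Single coordinates start with $\alpha_P=1$.

For a block $U$ at level $a$, let $\alpha_U$ be the concatenation of $s_P\alpha_P$ over its sub-blocks $P$ at level $b$. For the first half of these sub-blocks, set $s_P=1$. For each sub-block in the second half, $s_P\in\{\pm1\}$ is chosen in one round. At the end, set $w=\alpha_{\rm root}/\sqrt n$.

Whatever is chosen later, the restriction of $\alpha_{\rm root}$ to $U$ equals $\zeta\alpha_U$ for some sign $\zeta$. Let $x'$ be the unit vector along the first half of $\alpha_U$, and let $x''$ be the unit vector along $\alpha_P$. Both are known before $s_P$ is chosen, and

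$$\langle w,x'\rangle=\zeta2^{-a}/\sqrt2,\qquad\langle w,x''\rangle=\zeta s_P2^{-b}.$$

Choose $u$, $|A|\le2^{-a}$ and $|B|\le2^{-b}$ such that

$$\Gamma=\sum_{\eta\in\{\pm1\}^2}\eta_1\eta_2\,\phi\big(u+(\eta_1A+\eta_2B)/2\big)$$

satisfies $|\Gamma|\ge2^{-b}\kappa_\phi(a,b)/2$. If $|u|>R+1$, then $\kappa_\phi(a,b)\lesssim2^{-a}$. For such intervals, set all $s_P=1$ and play no rounds. They contribute $O(1)$ to $\sum\kappa_\phi^2$.

We use four neurons indexed by $\eta$. Each has its own $n$ input coordinates, and one further coordinate is shared. This is possible because $4n+1\le d$. Neuron $\eta$ has weights $(\rho/\sqrt2)(w,1)$ on its coordinates and bias zero. It receives the input

$$\frac{\sqrt2}\rho\Big(\frac{\eta_1A2^a}{\sqrt2}\,x'+\frac{\eta_2B2^b}2\,x'',\ \ u\Big).$$

The full input has norm at most one if $\rho^2\ge6+2(R+1)^2$. The preactivation of neuron $\eta$ is $u+\zeta(\eta_1A+s_P\eta_2B)/2$. With output weights $\eta_1\eta_2/4$, the four neurons produce exactly $s_P\Gamma/4$, whatever the value of $\zeta$.

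The interval $[a,b]$ supplies $4^b/2$ rounds, and so adds at least $\kappa_\phi(a,b)^2/128$ to $\sum\delta_t^2$. Since $V_J^{(2)}\le V_{J-2}^{(2)}+O(1)$, the better of this construction and the single round gives

$$\sum_t\delta_t^2\gtrsim V_J^{(2)}$$

in at most $n$ rounds.

For deeper networks, choose $u_0$ at which $\phi'(u_0)$ exists and is nonzero. Multiply the signal $y=s_P\Gamma/4$ by a small constant. Pass it through one unit of each later layer, with biases that make each preactivation equal to $u_0$ when $y=0$. The resulting map $\Psi$ has $\Psi'(0)\ne0$. If the constant is small enough, $|\Psi(y)-\Psi(-y)|\gtrsim|y|$ on the bounded range of $y$. So the gaps shrink by only a constant factor.

With uniformly random choices, every learner has expected loss at least $\sum\delta_t^2$. Hence $\mathcal L_d\gtrsim V_J^{(2)}$.

For the regret, use $J'$ in place of $J$. The single round, repeated $T$ times, gives $\mathfrak R_T\gtrsim\sqrt T$. The tree construction has at most $T/2$ rounds. Repeat its round $t$ exactly $T_t=\lceil T\delta_t^2/(2\sum_s\delta_s^2)\rceil$ times, and choose its label according to the sign of the sum of the corresponding $\epsilon$'s. This uses at most $T$ rounds. Khintchine's inequality gives

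$$\mathfrak R_T\ge\sum_t\delta_t\sqrt{T_t/2}\ge\tfrac12\Big(T\sum_t\delta_t^2\Big)^{1/2}.$$

By (1), $\mathcal R_{d,T}^2\gtrsim TV_{J'}^{(2)}$.

Finally, the partition into unit intervals shows that $V_J^{(2)}\gtrsim Q_J$. This gives the lower bounds in (i). ∎

## III. CASE STUDIES

### A. Activations with a derivative of bounded variation

If $\phi'$ is Lipschitz, then $\beta_j\lesssim2^{-j}$. If $\phi$ has a kink, then $\beta_j\asymp1$ for large $j$.

Intermediate rates also occur. For $\alpha>0$, let $\phi_\alpha'(u)=(\log(e/u))^{-\alpha}$ on $(0,1]$, with $\phi_\alpha'=0$ for $u\le0$ and $\phi_\alpha'=1$ for $u\ge1$. This activation is convex and continuously differentiable. Its second difference at zero and the modulus of continuity of $\phi_\alpha'$ show that $\beta_j\asymp(j+1)^{-\alpha}$.

Table I lists the resulting rates. By Lemma 1, they are also the additive terms against twice the loss of the best network on noisy sequences.

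**Table I.** Optimal total squared loss at any fixed depth.

| Activation | Order of $\mathcal L_d$ |
|---|---|
| ReLU, leaky ReLU, hard tanh | $\log d$ |
| $\phi_\alpha$, $0<\alpha<1/2$ | $(\log d)^{1-2\alpha}$ |
| $\phi_{1/2}$ | $\log\log d$ |
| $\phi_\alpha$, $\alpha>1/2$ | $1$ |
| Sigmoid, tanh, softplus, GELU, SiLU | $1$ |

The class in [7] has $k$ ReLU neurons, output weights in $[-1,1]$ and a clipped output. Before clipping, it has $\Lambda_d\lesssim k\sqrt{\log 2d}$. Use (5) of the Appendix with $\eta=1/4$ and $\gamma_t=\operatorname{clip}f(x_t)-\operatorname{clip}\hat y_t$. As in [3], monotonicity and the Lipschitz property give $\gamma_t(f(x_t)-\hat y_t)\ge\gamma_t^2$. The clipped predictions therefore have loss $O(k^2\log2d)$, which matches the lower bound of [7] for $d\ge k^3$.

### B. An activation with an oscillating slope

A dimension-free loss forces $\phi$ to be continuously differentiable. Indeed, if $\sup_JV_J^{(2)}<\infty$, then $\sup_b\kappa_\phi(a,b)\to0$ as $a\to\infty$. By Lemma 6, the derivatives of the smoothed activations converge uniformly.

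Now let $\phi(u)=u\sin\log\log(1/|u|)$ near zero, extended to a compactly supported function that is smooth away from zero. It is Lipschitz but not differentiable at zero, so $\mathcal L_d\to\infty$.

For small $r$, this function differs from a linear one by $O(r/\log(1/r))$ on $|u|\le4r$. On $|u|\ge r$, its second derivative is $O(1/(r\log(1/r)))$. Hence $\beta_j=O(1/j)$ and $Q_J$ is bounded. Part (i) of the Theorem therefore fails if the bounded variation assumption is dropped.

## IV. CONCLUSION

The optimal online loss and regret of bounded-norm networks have been determined for activations whose derivative has bounded variation. Both are dimension-free exactly when the bending of the activation is square summable over scales. For arbitrary Lipschitz activations, a factor $(\log\log d)^3$ remains between the bounds on the loss. The learner is not claimed to be efficient, and the dependence on width and depth has not been optimized for networks with several hidden layers.

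## APPENDIX

*Proof of Lemma 1.* The argument follows the method of [13], [14]. Write $\Lambda=\Lambda_d$ and fix $\eta>0$. For bounded $\psi:\mathcal N_d\to\mathbb R$, define

$$\Phi(\psi)=\sup\ \mathbb E\Big[\sup_f\Big(\psi(f)+\sum_t\epsilon_t\gamma_tf(x_t)\Big)-\eta\sum_t\gamma_t^2\Big].$$

The outer supremum is over all finite predictable sequences, with no constraint on $\gamma_t$. The function $\Phi$ is convex, and $\sup\psi\le\Phi(\psi)\le\sup\psi+\Phi(0)$.

To bound $\Phi(0)$, split time into blocks. A block closes at the first round that takes its sum of $\gamma_t^2$ above $16\Lambda^2/\eta^2$. Whether a round closes its block is predictable.

Given the past, the rounds of a block before the closing round contribute at most $4\Lambda^2/\eta$ to the expected supremum. The closing round contributes at most $\Lambda|\gamma_t|\le\eta\gamma_t^2/2+\Lambda^2/(2\eta)$. At most $\eta^2\sum\gamma_t^2/(16\Lambda^2)$ blocks close, and at most one is left open. Therefore $\Phi(0)\le4\Lambda^2/\eta$.

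The learner maintains $\psi(f)=\sum_{s<t}\gamma_sf(x_s)$. On input $x_t$, it forms the convex function

$$\varphi(\gamma)=\Phi\big(f\mapsto\psi(f)+\gamma f(x_t)\big)$$

and predicts a subgradient $\hat y_t$ of $\varphi$ at zero. By the definition of $\Phi$, we have $\varphi(\gamma)+\varphi(-\gamma)\le2\varphi(0)+2\eta\gamma^2$. Since $\varphi(-\gamma)\ge\varphi(0)-\gamma\hat y_t$, it follows that

$$\varphi(\gamma)\le\varphi(0)+\gamma\hat y_t+2\eta\gamma^2.$$

Summing over rounds gives, for arbitrary real $\gamma_t$ and every $f$,

$$\sum_t\gamma_t(f(x_t)-\hat y_t)\le4\Lambda^2/\eta+2\eta\sum_t\gamma_t^2.\tag{5}$$

Take $\gamma_t=y_t-\hat y_t$. Then $2\gamma_t(f(x_t)-\hat y_t)\ge\gamma_t^2-(f(x_t)-y_t)^2$, and the choice $\eta=\theta/8$ proves the lemma. ∎

**Lemma 8.** If $\phi'$ has bounded variation, there is a partition of $[0,J]$ that satisfies (4), where $\nu_n$ is as in Lemma 7 with $\bar\kappa$ in place of $\kappa_g$.

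*Proof.* Fix $q\ge0$. Cutting at quantiles of the variation of $\phi'$ gives a step function $s$ with $O(2^q)$ jumps, total variation $O(1)$ and $\|\phi'-s\|_\infty\le2^{-q}$.

Mark the integer $j$ if the distance between some two consecutive jumps lies in $[4^{-q}2^{-j},\,8\cdot2^{-j}]$. Let $M_q\subseteq[0,J]$ consist of the marked integers, the integers $0,\dots,q$ and $J$, and all earlier sets $M_{q'}$. These sets are nested, and $|M_q|\lesssim(q+1)2^q$.

Let $a,b$ be consecutive points of $M_q$ with $b-a\ge2$. Then $a\ge q$, and no distance between consecutive jumps lies in $[2\cdot4^{-q}2^{-b},\,4\cdot2^{-a}]$. So the jumps form clusters of diameter $O(2^{-q-b})$, separated by more than $4\cdot2^{-a}$. Let $m$ be the largest absolute value of the total jump of a cluster, with $m=0$ if there are no jumps.

Up to sign, a mixed difference of the primitive of $s$ is the integral of a trapezoid function against $ds$. The trapezoid is 1-Lipschitz, has height $\min(|A|,|B|)$, and has support of length $|A|+|B|$. At the scales in $[a,b]$, it meets at most one cluster.

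Collapsing that cluster to a point and using $\|\phi'-s\|_\infty\le2^{-q}$ gives $\kappa_\phi(i,j)=m+O(2^{-q})$ for all $a\le i\le j\le b$. Consequently,

$$\bar\kappa(a,b)\le\min_{a\le j\le b}\beta_j+O(2^{-q}).\tag{6}$$

We now build the partition. The intervals cut by $M_0$ form generation $0$. An interval of generation $q$ is *final* if it has length one, or if $\beta_j\ge2^{-q}$ at all its integers. Otherwise it is cut by $M_{q+1}$ into intervals of generation $q+1$. This stops by generation $J$. Let $\mathcal P$ consist of the final intervals.

By (6), a final interval of length at least two satisfies

$$(b-a)\bar\kappa(a,b)^2\lesssim\sum_{j=a}^b\beta_j^2.$$

A unit interval satisfies $\bar\kappa(j-1,j)\le2\beta_j+2^{1-j}$. Summing proves the first part of (4).

Next, consider an interval with endpoints in $\mathcal P$ that contains no point of $M_q$. Its endpoints were created after generation $q$, so it lies inside a non-final interval of generation $q$. By (6) and monotonicity, it has $\bar\kappa\lesssim2^{-q}$.

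At most $2|M_q|$ intervals with disjoint interiors can meet $M_q$. Thus we may take $\nu_n\lesssim2^{-q}$ whenever $n>2|M_q|$. Since $\bar\kappa$ is bounded and $|M_q|\lesssim(q+1)2^q$, this gives $\nu_n\lesssim(\log2n)/n$. ∎
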